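# OPTIMAL DIFFERENTIALLY PRIVATE HIERARCHICAL CLUSTERING FOR WELL-CLUSTERABLE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the best approximation factor for edge-private hierarchical clustering of well-clusterable graphs. For minimum degree at least one and $0<\epsilon\le1$, sorting the vertices by noisy degree is pure $\epsilon$-edge differentially private, takes $O(m+n\log n)$ time, and approximates Dasgupta's cost within an expected factor $O(k/(\lambda_{k+1}\sqrt\epsilon))$. Here $\lambda_{k+1}$ denotes the $(k+1)$st smallest normalized Laplacian eigenvalue. The previous factor, $O(k^6/(\lambda_{k+1}^2\epsilon))$, required $\lambda_k=O(k^{-12})$, whereas ours assumes nothing about $\lambda_k$. We prove a lower bound that matches in $k$, $\lambda_{k+1}$ and $\epsilon$ simultaneously. It holds even for unweighted graphs, approximate privacy and unlimited running time. For larger degrees, we show that the optimal factor decays exponentially in $\epsilon\lambda_{k+1}d_{\min}$, and that it becomes constant at a threshold of order between $\log k$ and $\log^2k$. The algorithm for this last regime takes exponential time.

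## 1 INTRODUCTION

A hierarchical clustering (HC) of a similarity graph $G=(V,E,w)$ is a rooted binary tree $T$ with leaf set $V$. Let $|T[u\vee v]|$ count the leaves below the lowest common ancestor (LCA) of $u$ and $v$. Dasgupta (2016) measures the quality of $T$ by

$$\mathrm{cost}_G(T):=\sum_{\{u,v\}\in E}w(u,v)\,|T[u\vee v]|.$$

We denote the minimum by $\mathrm{OPT}$ and put $n=|V|$, $m=|E|$. Recursive sparsest cut comes within a factor $O(\sqrt{\log n})$ of $\mathrm{OPT}$ in polynomial time (Charikar & Chatziafratis, 2017).

**Differentially Private Hierarchical Clustering.** A published tree can leak the edges used to build it, and edge differential privacy (DP) limits this leakage. On general graphs the price is a large additive error. Imola et al. (2023) prove an $\Omega(n^2/\epsilon)$ lower bound for pure DP, and they attain $\mathrm{OPT}+O(n^2\log n/\epsilon)$ in exponential time. For constant $\epsilon$, Eliáš et al. (2026) attain $O(\sqrt{\log n})\mathrm{OPT}+\widetilde O(n^2)$ in polynomial time under approximate DP.

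Cluster structure allows purely multiplicative guarantees. The closest work to ours is Anonymous (2026), whose NOISY-DEGREE HIERARCHY builds a tree from noisy degrees in nearly linear time. Suppose that $d_{\min}\ge1$ and that the spectral conditions of Manghiuc & Sun (2021) hold: $\lambda_{k+1}>0$, and $\lambda_k$ is below a small constant times $k^{-12}$. That paper proves an approximation factor of

$$O\big(k^6/(\lambda_{k+1}^2\epsilon)\big).\tag{1}$$

It also proves a lower bound of $\Omega(k)$ for pure DP with small $\epsilon$. The two bounds differ in every parameter, which raises the following question.

> *What is the optimal private approximation factor as a function of $k$, $\lambda_{k+1}$ and $\epsilon$, and is it attainable in nearly linear time?*

### 1.1 Our Results

**Noisy-Degree Ordering.** Our main theorem improves all three exponents in (1) and removes the condition on $\lambda_k$.

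**Theorem 1.1** (Upper bound, informal). *There is a pure $\epsilon$-edge-DP algorithm with running time $O(m+n\log n)$ and the following guarantee. If $d_{\min}\ge1$ and $0<\epsilon\le1$, then for every $k$ with $\lambda_{k+1}>0$, its output satisfies*

$$\mathbb E\,\mathrm{cost}_G(T)\le\frac{80k}{\lambda_{k+1}\sqrt\epsilon}\,\mathrm{OPT}.$$

*With probability at least $1-n^{-10}$, the factor is $O\big(\frac{k}{\lambda_{k+1}}\big(\frac1{\sqrt\epsilon}+\frac{\log n}{n\epsilon}\big)\big)$.*

The last term matters only when $\epsilon<(\log n/n)^2$. Up to constants, the same bounds hold for NOISY-DEGREE HIERARCHY itself. For our variant it is enough, again up to constants, that the *median* degree is at least one, so isolated vertices are allowed.

Additive guarantees for general graphs do not give the $1/\sqrt\epsilon$ rate. On our inputs $\mathrm{OPT}$ can be of order $\lambda_{k+1}n^2/k$, so even an additive error of $n^2/\epsilon$ yields only the factor $k/(\lambda_{k+1}\epsilon)$.

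**Privacy Lower Bound.** Theorem 1.1 is optimal up to an absolute constant.

**Theorem 1.2** (Lower bound, informal). *Let $k\ge2$, $0<\lambda\le1/2$ and $0<\epsilon\le1$, and let $\delta/\epsilon$ be at most a small constant. Every $(\epsilon,\delta)$-edge-DP algorithm has, with probability at least $1/2$, approximation factor*

$$\Omega\big(\min\{n,\ k/(\lambda\sqrt\epsilon)\}\big)$$

*on some graph with $d_{\min}\ge1$, $\lambda_k=0$ and $\lambda_{k+1}\ge\lambda$.*

Every tree is an $n$-approximation, so the minimum with $n$ is necessary. The hard graphs satisfy the hypotheses of (1). For $\lambda$ below an absolute constant and infinitely many $n$, they can be taken unweighted.

**Large-Degree Regime.** Larger degrees make privacy cheaper, and we quantify by how much.

**Theorem 1.3** (Dependence on the degree, informal). *On large graphs with $\lambda_{k+1}\ge\lambda$ and $d_{\min}\ge d$, the optimal expected factor under pure $\epsilon$-edge DP is as follows.*

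| Range | Optimal factor |
|---|---|
| $\epsilon d\le1$ | $\Theta(k/(\lambda\sqrt{\epsilon d}))$ |
| $1\le\epsilon d\le1/\lambda$ | $\Theta(k/(\lambda\epsilon d))$ |
| $1/\lambda\le\epsilon d\le(\log k)/\lambda$ | $\Theta(k)\,e^{-\Theta(\lambda\epsilon d)}$ |
| $\epsilon d\ge(\log^2k)/\lambda$ | $\Theta(1)$ |

The first row is attained in nearly linear time, while our algorithm for the other rows takes exponential time. Our bounds do not match in the range between the last two rows.

### 1.2 Other Related Work

**HC and cluster structure.** Manghiuc & Sun (2021) and Laenen et al. (2023) use degree-based trees for non-private HC of well-clustered graphs. The degree profile in Section 3 is due to Kapralov et al. (2025), and Anonymous (2026) brought it to the private setting. Chen et al. (2026) give pure-DP algorithms for block-model recovery and for MaxCut on graphs of low threshold rank.

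**Further lower bounds.** Deng et al. (2025) and Imola et al. (2026) prove additive lower bounds for HC with a public topology, the latter under approximate DP. Our lower bound exchanges two vertex labels. This is a standard device, used for private community estimation by Marchis et al. (2026), among others.

## 2 PRELIMINARIES

### 2.1 Graphs and Hierarchical Clustering

Graphs are undirected and loopless, with nonnegative weights. Logarithms are natural. We write $d_v$ for the weighted degree of $v$, and $d_{(1)}\ge\dots\ge d_{(n)}=d_{\min}$ for the sorted degrees. For $S\subseteq V$, let $\mathrm{vol}(S)=\sum_{v\in S}d_v$, and let $w(\partial S)$ be the weight of the edges leaving $S$.

Let $e_T(x)$ be the total weight of the edges with $|T[u\vee v]|>x$. As in Charikar & Chatziafratis (2017), counting each edge's contribution gives

$$\mathrm{cost}_G(T)=\sum_{t=0}^{\infty}e_T(t)=\int_0^\infty e_T(x)\,dx.\tag{2}$$

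For $x\ge1$, the maximal subtrees with at most $x$ leaves form a partition $\mathcal P_T(x)$ of $V$. The total weight between its parts is $e_T(x)$.

### 2.2 Differential Privacy

Two graphs on a public vertex set are *adjacent* if their weight vectors, indexed by all vertex pairs, are within $\ell_1$ distance one.

**Definition 2.1** (Edge differential privacy). An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-edge DP* if $\Pr[\mathcal A(G)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(G')\in\mathcal O]+\delta$ for all adjacent $G,G'$ and all events $\mathcal O$. The case $\delta=0$ is *pure* $\epsilon$-edge DP.

We use the Laplace mechanism, adaptive composition and post-processing (Dwork & Roth, 2014). If $G$ and $G'$ are within distance $g\in\mathbb N$, iterating the definition and using $\sum_{j<g}e^{j\epsilon}\le e^{g\epsilon}/\epsilon$ gives

$$\Pr[\mathcal A(G)\in\mathcal O]\le e^{g\epsilon}\big(\Pr[\mathcal A(G')\in\mathcal O]+\delta/\epsilon\big).\tag{3}$$

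Running times assume unit-cost arithmetic and sampling.

### 2.3 Spectral Conditions

Let $0=\lambda_1\le\lambda_2\le\dots\le2$ be the normalized Laplacian eigenvalues of $G$ after isolated vertices are deleted. They are the min-max values of $\mathcal E_G(f)/\sum_vd_vf(v)^2$, where $\mathcal E_G(f)=\sum_{\{u,v\}}w(u,v)(f(u)-f(v))^2$.

Our upper bounds use only one spectral fact, the easy direction of the higher-order Cheeger inequality (see Lee et al., 2014). Appendix A.1 recalls its proof.

**Lemma 2.2** (Few sparse sets). *In any family of disjoint vertex sets, at most $k$ sets satisfy $w(\partial S)<\frac12\lambda_{k+1}\mathrm{vol}(S)$.*

**Definition 2.3** (Optimal private factor). Let $\mathcal G_n(k,\lambda,d)$ consist of the $n$-vertex graphs with $\lambda_{k+1}\ge\lambda>0$ and $d_{\min}\ge d>0$. Define

$$R^*:=\inf_{\mathcal A}\ \sup_{G\in\mathcal G_n(k,\lambda,d)}\frac{\mathbb E\,\mathrm{cost}_G(\mathcal A(G))}{\mathrm{OPT}},$$

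where $\mathcal A$ ranges over all pure $\epsilon$-edge-DP algorithms.

## 3 DEGREE PROFILES AND PRIVATE HIERARCHIES

Like Anonymous (2026), we compare both the optimum and the private tree with the degree profile. We sharpen both comparisons. Appendix A contains the complete proofs.

### 3.1 A Spectral Certificate

The *degree profile* and the *effective degree* of $G$ are

$$Q:=\sum_{j=1}^nj\,d_{(j)},\qquad\bar d:=2Q/n^2.$$

Since $Q\ge d_{(j)}j^2/2$ for every $j$, we have $\bar d\ge d_{\min}$ and $\bar d\ge d_{(\lceil n/2\rceil)}/4$.

**Theorem 3.1** (Spectral certificate). *If $\lambda_{k+1}>0$, then $Q\le(4k/\lambda_{k+1})\,\mathrm{OPT}$. In particular, $\mathrm{OPT}\ge\lambda_{k+1}d_{\min}n^2/(8k)$.*

*Proof idea.* Anonymous (2026, Lemma 3.2) treats a single expander using (2), and then passes to $k$ clusters by an expander decomposition. The decomposition causes the loss in $k$ and $\lambda_{k+1}$. We instead apply Lemma 2.2 directly to $\mathcal P_T(t)$. Its sparse parts hold at most $kt$ vertices, so $e_T(t)$ controls all degrees after the $kt$ largest. □

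### 3.2 Noisy-Degree Ordering

The algorithm is the DEGREE-ORDERED HIERARCHY of Anonymous (2026), run on noisy degrees.

**Algorithm 1: NOISY-DEGREE ORDERING**

*Input:* a graph $G$ and $\epsilon>0$. *Output:* an HC tree.

1. Set $\widehat d_v=d_v+Z_v$, with independent $Z_v\sim\mathrm{Lap}(2/\epsilon)$.
2. Sort the vertices so that $\widehat d_{v_1}\ge\dots\ge\widehat d_{v_n}$.
3. Start from the leaf $v_1$. For $j=2,\dots,n$, create a root whose children are the current tree and $v_j$.

NOISY-DEGREE HIERARCHY uses the same noisy degrees and a parameter $\beta>1$. It groups them into the intervals $(-\infty,1),[1,\beta),[\beta,\beta^2),\dots$ and builds a tree on each group. It then attaches the groups one at a time, starting from the highest. One analysis covers both algorithms.

**Lemma 3.2** (Cost of degree noise). *Let $G$ have at least one edge. Let $T$ be the output of Algorithm 1, and put $\beta=1$. Then*

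$$\mathbb E\,\mathrm{cost}_G(T)\le\beta\Big(6+\frac{14}{\sqrt{\epsilon\bar d}}\Big)Q.$$

*For every $t>0$, with probability at least $1-e^{-t}$,*

$$\mathrm{cost}_G(T)\le\beta\Big(6+\frac{14}{\sqrt{\epsilon\bar d}}+\frac{24t}{n\epsilon\bar d}\Big)Q.$$

*If $d_{\min}\ge1$, both bounds also hold for NOISY-DEGREE HIERARCHY with any parameter $\beta>1$.*

*Proof idea.* The earlier analysis charges every vertex about $n/\epsilon$. However, a misplaced vertex $v$ costs at most $nd_v$, and vertices of degree far above $1/\epsilon$ are rarely misplaced. The right charge is therefore of order $n\min\{d_v,1/\epsilon\}$. If many vertices incur a large charge, then $Q$ is itself large. Cauchy–Schwarz turns this into a total charge of $O(n\sqrt{Q/\epsilon})$. □

**Theorem 3.3** (Noisy-Degree Ordering). *Algorithm 1 is pure $\epsilon$-edge DP on all inputs and runs in $O(m+n\log n)$ time. For every $k\ge1$ with $\lambda_{k+1}>0$,*

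$$\mathbb E\,\mathrm{cost}_G(T)\le\frac{k}{\lambda_{k+1}}\Big(24+\frac{56}{\sqrt{\epsilon\bar d}}\Big)\mathrm{OPT}.$$

*With probability at least $1-n^{-10}$, the cost obeys the same bound with $960\log n/(n\epsilon\bar d)$ added inside the parentheses.*

### 3.3 A Degree-Regular Refinement

The noise bound also improves the $O(k\eta/(\phi_{\rm in}\epsilon))$ factor of Anonymous (2026, Theorem 1.3). Recall that the conductance of a graph is the minimum of $w(\partial S)/\mathrm{vol}(S)$ over sets with $0<\mathrm{vol}(S)\le\mathrm{vol}(V)/2$.

**Corollary 3.4** (Degree-regular clusters). *Let $d_{\min}\ge1$ and $0<\epsilon\le1$. Suppose that $V$ is partitioned into $k$ sets $S$, each of which induces a graph of conductance at least $\phi_{\rm in}>0$, satisfies $w(\partial S)\le\mathrm{vol}(S)/2$, and has all its degrees within a factor $\eta$. Then Algorithm 1 has expected factor at most $360k\eta/(\phi_{\rm in}\sqrt\epsilon)$.*

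## 4 LOWER BOUNDS

The next two theorems apply to all private algorithms, whatever their running time and whatever edge information they use.

**Theorem 4.1** (Weighted graphs). *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, let $n\ge4k$ be even, and let $0<\lambda\le1/2$, $d>0$ and $0<\epsilon\le1$. Put $\tau=\epsilon d$, and let $\mathcal A$ be $(\epsilon,\delta)$-edge DP with $\delta\le c\epsilon e^{-24\lambda\tau}$. Then some $G\in\mathcal G_n(k,\lambda,d)$ with exactly $k$ components satisfies, with probability at least $1/2$,*

$$\frac{\mathrm{cost}_G(\mathcal A(G))}{\mathrm{OPT}}\ge c\,e^{-24\lambda\tau}\cdot\begin{cases}\min\{n,\ k/(\lambda\sqrt\tau)\},&\tau\le1,\\ \min\{n,\ k/\lambda\}/\tau,&\tau\ge1.\end{cases}$$

**Theorem 4.2** (Unweighted graphs). *There are absolute constants $c,\lambda_0>0$ with the following property. Let $k\ge2$, $0<\lambda\le\lambda_0$, $0<\epsilon\le1$ and $\delta\le c\epsilon$. For infinitely many $n$, every $(\epsilon,\delta)$-edge-DP algorithm has factor at least $ck/(\lambda\sqrt\epsilon)$, with probability at least $1/2$, on some unweighted $G\in\mathcal G_n(k,\lambda,1)$ with exactly $k$ components. Privacy is needed only on unweighted inputs.*

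*Proof idea.* Take $d=1$. We hide about $n\sqrt\epsilon$ vertices of degree about $1/\epsilon$ among vertices of small degree. Their edges have total weight about $n/\sqrt\epsilon$. All but an $O(\lambda)$ fraction of the weight lies inside tiny groups, so $\mathrm{OPT}=O(\lambda n^2/k)$ for large $n$. Exchanging two labels changes the graph by only $O(1/\epsilon)$. A private algorithm therefore gives a typical edge an LCA with $\Omega(n)$ leaves, and pays $\Omega(n^2/\sqrt\epsilon)$. Appendix B has the details. □

**Corollary 4.3** (Optimality). *For $d=1$, $k\ge2$, even $n\ge4k$, $0<\lambda\le1/2$ and $0<\epsilon\le1$,*

$$R^*=\Theta\Big(\min\Big\{n,\ \frac{k}{\lambda\sqrt\epsilon}\Big\}\Big),$$

*and Algorithm 1 attains this order.*

*Proof.* Every edge has LCA size between $2$ and $n$, so every tree costs at most $n\,\mathrm{OPT}/2$. Combine this with Theorems 3.3 and 4.1. □

For $\lambda=\lambda_0$, the components in Theorem 4.2 have constant conductance and degree ratio four. Hence Corollary 3.4 is also optimal in both $k$ and $\epsilon$.

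## 5 BEYOND DEGREE INFORMATION

The guarantee of Algorithm 1 stops improving once $\epsilon d_{\min}\ge1$. To go further, we cut the graph recursively, as in Dasgupta (2016) and Charikar & Chatziafratis (2017). Each level is selected by the exponential mechanism (McSherry & Talwar, 2007).

**Algorithm 2: MULTIWAY-CUT HIERARCHY**

*Input:* a graph $G$, $\epsilon>0$, and public integers $q\ge2$, $L\ge1$. *Output:* an HC tree.

1. Put $\mathcal P_0=\{V\}$, $s_i=nq^{-i}$ and $\epsilon_i=\frac\epsilon2\big(\frac{\mathbf 1[i<L]}L+\frac1{(i+1)(i+2)}\big)$.
2. For $i=0,1,\dots$ while $s_i>1$:
   - Call $\chi:V\to[2q]$ *admissible* if each part of $\mathcal P_i$ has at most $\max\{1,s_{i+1}\}$ vertices of each color.
   - Let $c_i(\chi)$ be the weight of the bichromatic edges inside parts of $\mathcal P_i$.
   - Draw an admissible $\chi_i$ with probability proportional to $e^{-\epsilon_ic_i(\chi_i)}$.
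   - Split each part by color to obtain $\mathcal P_{i+1}$.
3. Return the tree of nested parts, made binary by a fixed public rule.

The usual analysis of this mechanism pays for all $(2q)^n$ colorings. The spectral condition makes their effective number much smaller. Write $\mathrm{cut}(\chi)$ for the weight of all bichromatic edges.

**Lemma 5.1** (Counting colorings). *For $G\in\mathcal G_n(k,\lambda,d)$, an integer $r\ge2$ and $\theta>0$,*

$$\log\sum_{\chi:V\to[r]}e^{-\theta\,\mathrm{cut}(\chi)}\le k\log r+n\min\{\log r,\ re^{-\theta\lambda d/4}\}.$$

*Proof idea.* The representation of Fortuin & Kasteleyn (1972) expresses the sum through the number of components of a random subgraph. We bound that number by the contraction coupling from network reliability (Karger, 1999; Harris & Srinivasan, 2018; Cen et al., 2024). Lemma 2.2 takes the place of their cut lower bounds. □

**Theorem 5.2** (Multiway-Cut Hierarchy). *Algorithm 2 is pure $\epsilon$-edge DP on all inputs. Put $y=\lambda\epsilon d$. On $\mathcal G_n(k,\lambda,d)$, its expected factor is at most $4q+O(k\Delta/y)$, where*

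$$\Delta:=\frac{k\log q}n+qe^{-y/(32L)}+L^2q^{-L}\log q.$$

**Corollary 5.3** (Dependence on the degree). *Let $k\ge2$, $0<\lambda\le1/2$ and $0<\epsilon\le1$. Put $\tau=\epsilon d$ and $y=\lambda\tau$. Let $n$ be even and at least $\max\{k^2,\ 2k/(\lambda\min\{1,\sqrt\tau\})\}$.*

1. *If $\tau\le1$, then $R^*=\Theta(k/(\lambda\sqrt\tau))$.*
2. *If $1\le\tau\le1/\lambda$, then $R^*=\Theta(k/y)$.*
3. *If $1\le y\le\log k$, then $\Omega(ke^{-25y})\le R^*\le O(ke^{-y/64})$.*
4. *If $y\ge\log k$, then $R^*=O(\exp(128\log^2k/y))$.*

Thus a factor independent of $k$ and $\lambda$ requires $y=\Omega(\log k)$, and it is attained once $y\ge\log^2k$. The proofs are in Appendix C.

## REPRODUCIBILITY STATEMENT

This work is theoretical and reports no experiments. The appendices prove the results and state the external facts on which they rely.

## REFERENCES

Anonymous. Differentially private hierarchical clustering for well-clusterable graphs. Under review at ICLR 2027, 2026.

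R. Cen, W. He, J. Li, and D. Panigrahi. Beyond the quadratic time barrier for network unreliability. *SODA*, 2024.

M. Charikar and V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. *SODA*, 2017.

H. Chen, D. N. Sridharan, and D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

S. Dasgupta. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.

C. Deng, J. Gao, J. Upadhyay, C. Wang, and S. Zhou. On the price of differential privacy for hierarchical clustering. *ICLR*, 2025.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

M. Eliáš, G. Kamath, J. Kulkarni, G. Z. Li, J. Liu, S. Mahabadi, P. Peng, J. Tarnawski, H. Xu, and Z. Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.

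C. M. Fortuin and P. W. Kasteleyn. On the random-cluster model I. *Physica*, 57, 1972.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195, 2008.

D. G. Harris and A. Srinivasan. Improved bounds and algorithms for graph cuts and network reliability. *Random Structures & Algorithms*, 52, 2018.

J. Imola, A. Epasto, M. Mahdian, V. Cohen-Addad, and V. Mirrokni. Differentially private hierarchical clustering with provable approximation guarantees. *ICML*, 2023.

J. Imola, R. Pagh, and L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.

M. Kapralov, A. Kumar, S. Lattanzi, A. Mousavifar, and W. Wrzos-Kaminska. Approximating Dasgupta cost in sublinear time from a few random seeds. *ICALP*, 2025.

D. R. Karger. A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. *SIAM Journal on Computing*, 29(2), 1999.

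S. Laenen, B.-A. Manghiuc, and H. Sun. Nearly-optimal hierarchical clustering for well-clustered graphs. *ICML*, 2023.

J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014.

B.-A. Manghiuc and H. Sun. Hierarchical clustering: $O(1)$-approximation for well-clustered graphs. *NeurIPS*, 2021.

L. Marchis, O. Klopp, P.-L. Loh, and I. Zadik. Near-optimal node-private community estimation in polynomial-time. arXiv:2607.09441, 2026.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

## A Proofs for Degree Profiles and Private Hierarchies

### A.1 The Spectral Certificate

*Proof of Lemma 2.2.* Suppose that disjoint sets $S_1,\dots,S_{k+1}$ all satisfy the strict inequality. Each then has positive volume. For $f=\sum_ia_i\mathbf 1_{S_i}$ with $a\ne0$, the inequality $(a_i-a_j)^2\le2a_i^2+2a_j^2$ gives

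$$\mathcal E_G(f)\le2\sum_ia_i^2\,w(\partial S_i)<\lambda_{k+1}\sum_vd_vf(v)^2.$$

These functions form a space of dimension $k+1$, which contradicts the min-max principle. □

*Proof of Theorem 3.1.* Fix a tree $T$ and an integer $t\ge1$. By Lemma 2.2, all but at most $k$ parts $S\in\mathcal P_T(t)$ satisfy $w(\partial S)\ge\lambda_{k+1}\mathrm{vol}(S)/2$. The exceptional parts hold at most $kt$ vertices, so the other parts have total volume at least $\sum_{j>kt}d_{(j)}$. Hence

$$2e_T(t)=\sum_{S\in\mathcal P_T(t)}w(\partial S)\ge\frac{\lambda_{k+1}}2\sum_{j>kt}d_{(j)}.$$

The resulting bound on $e_T(t)$ also holds for $t=0$, because $2e_T(0)=\mathrm{vol}(V)$ and $\lambda_{k+1}\le2$. Exactly $\lceil j/k\rceil$ integers $t\ge0$ satisfy $kt<j$. By (2),

$$\mathrm{cost}_G(T)\ge\frac{\lambda_{k+1}}4\sum_j\Big\lceil\frac jk\Big\rceil d_{(j)}\ge\frac{\lambda_{k+1}}{4k}\,Q.$$

The second claim follows from $Q\ge d_{\min}n^2/2$. □

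### A.2 The Cost of Degree Noise

*Proof of Lemma 3.2.* **Ranks.** For Algorithm 1, let $J(v)=\widehat d_v$. For NOISY-DEGREE HIERARCHY, let $J(v)$ be the index of the interval containing $\widehat d_v$, with intervals numbered in increasing order. In both cases $\{v:J(v)\ge J(u)\}$ is the leaf set of a subtree. Charging each edge to an endpoint with the smaller $J$ gives

$$\mathrm{cost}_G(T)\le\sum_{u,v\in V}d_u\,\mathbf 1[J(v)\ge J(u)].\tag{4}$$

Write $z^\pm=\max\{\pm z,0\}$. Whenever $J(v)\ge J(u)$, we have

$$d_u\le\beta(d_v+Z_v^++Z_u^-).\tag{5}$$

Indeed, (5) follows from $\widehat d_u\le\beta\widehat d_v$. That inequality can fail only when $\widehat d_u$ lies in the lowest interval of NOISY-DEGREE HIERARCHY. In that case $d_u<1+Z_u^-\le d_v+Z_u^-$. Up to this point, the argument follows Anonymous (2026, Lemma A.2).

**Separating the noise variables.** Put $b=3\beta$. By (5), one of $d_v,Z_v^+,Z_u^-$ is at least $d_u/b$. So for all $u,v$,

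$$d_u\mathbf 1[J(v)\ge J(u)]\le b\min\{d_u,d_v\}+d_u\mathbf 1[Z_v\ge d_u/b]+d_u\mathbf 1[-Z_u\ge d_u/b].$$

Moreover,

$$\sum_{u,v}\min\{d_u,d_v\}=\sum_j(2j-1)d_{(j)}\le2Q.\tag{6}$$

Thus (4) gives $\mathrm{cost}_G(T)\le6\beta Q+X$, where $X=\sum_vX_v$ and

$$X_v:=\sum_ud_u\mathbf 1[Z_v\ge d_u/b]+nd_v\mathbf 1[-Z_v\ge d_v/b].$$

Each $X_v$ depends only on $Z_v$, so these variables are independent. They also satisfy $0\le X_v\le bn|Z_v|$.

**Exponential moment.** Put $\sigma=2/\epsilon$, $D=2b\sigma=12\beta/\epsilon$ and $\theta=1/(nD)$. Then $\theta X_v\le|Z_v|/(2\sigma)$. For $a\ge0$ and either sign,

$$\mathbb E\big[e^{|Z_v|/(2\sigma)}\mathbf 1[\pm Z_v\ge a]\big]=\int_a^\infty\frac{e^{-z/(2\sigma)}}{2\sigma}\,dz=e^{-a/(2\sigma)}.$$

Using $e^x\le1+xe^x$ for $x\ge0$, we obtain

$$\mathbb Ee^{\theta X}\le\prod_v\Big(1+\theta\,\mathbb E\big[X_ve^{|Z_v|/(2\sigma)}\big]\Big)\le e^{\theta\mu},\qquad\mu:=2n\sum_ud_ue^{-d_u/D}.$$

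Jensen's inequality gives $\mathbb EX\le\mu$. Markov's inequality gives $\Pr[X>\mu+nDt]\le e^{-t}$.

**Comparison with the profile.** Let $N(x)=|\{u:d_u>x\}|$. The left side of (6) equals $\int_0^\infty N(x)^2dx$. By Cauchy–Schwarz,

$$\sum_ud_ue^{-d_u/D}\le\sum_u\min\{d_u,D\}=\int_0^DN(x)\,dx\le\sqrt{2DQ}.$$

Substituting $n^2=2Q/\bar d$ yields

$$\mu\le4Q\sqrt{D/\bar d}\le\frac{14\beta Q}{\sqrt{\epsilon\bar d}},\qquad nDt=\frac{24\beta tQ}{n\epsilon\bar d}.$$

Both claims follow. □

### A.3 Hierarchy Guarantees

*Proof of Theorem 3.3.* Adjacent graphs have degree vectors within $\ell_1$ distance two. Step 1 is therefore an $\epsilon$-DP Laplace mechanism, and the later steps use only its output. Computing the degrees and sorting take $O(m+n\log n)$ time. The cost bounds follow from Theorem 3.1 and Lemma 3.2 with $t=10\log n$. □

*Proof of Corollary 3.4.* Under these hypotheses, Anonymous (2026, Theorem A.1) proves $Q\le18k\eta\,\mathrm{OPT}/\phi_{\rm in}$. Lemma 3.2 bounds the expected cost by $20Q/\sqrt\epsilon$. □

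## B Proofs of the Lower Bounds

### B.1 Relabeling and Pendant Vertices

A sum of graphs is taken by adding weights. For a permutation $\pi$ of $V$, the graph $\pi F$ gives the pair $\{\pi u,\pi v\}$ the weight of $\{u,v\}$ in $F$.

**Lemma B.1** (Random relabeling). *Let $P,F$ be graphs on $V$. Let $U\subseteq V$ consist of at least two vertices, each of degree at most $B$ in $F$. Let $W>0$ be the weight of the edges of $F$ that meet $U$. Suppose that $0<\epsilon\le1$, put $\Gamma=e^{4\epsilon B+1}$, and let $\mathcal A$ be $(\epsilon,\delta)$-edge DP with $\delta\le\epsilon/(8\Gamma)$. Then for some permutation $\pi$ fixing $V\setminus U$ pointwise, the graph $G_\pi=P+\pi F$ satisfies*

$$\Pr\Big[\mathrm{cost}_{G_\pi}(\mathcal A(G_\pi))\ge\frac{W|U|}{16\Gamma}\Big]\ge\frac12.$$

*Proof.* Draw such a $\pi$ uniformly, let $T=\mathcal A(G_\pi)$, and put $t=|U|/(8\Gamma)$. Call a pair $\{u,z\}$ *short* if $|T[\pi u\vee\pi z]|\le t$. Let $p(u,z)$ be the probability of this event.

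Fix an edge $\{u,v\}$ of $F$ with $v\in U$, and fix $z\in U\setminus\{u\}$. Let $\pi'=\pi\circ(v\ z)$, which is also uniform. The graphs $\pi F$ and $\pi'F$ differ only on pairs meeting $\{\pi v,\pi z\}$. Each has weight at most $2B$ on those pairs, so $G_\pi$ and $G_{\pi'}$ are within distance $4B$.

We have $\pi u=\pi'u$ and $\pi v=\pi'z$. Apply (3) with $g=\lceil4B\rceil$ for each fixed $\pi$, and then average over $\pi$. This gives

$$p(u,v)\le\Gamma\,p(u,z)+1/8.\tag{7}$$

For any $T$ and $\pi$, at most $\max\{t-1,0\}$ vertices form a short pair with $u$. This is because their images, together with $\pi u$, lie in one subtree with at most $t$ leaves. The average of $p(u,z)$ over $z\in U\setminus\{u\}$ is therefore at most

$$\frac{\max\{t-1,0\}}{|U|-1}\le\frac t{|U|}=\frac1{8\Gamma}.$$

Averaging (7) over $z$ now gives $p(u,v)\le1/4$.

By Markov's inequality, with probability at least $1/2$ the short edges of $F$ that meet $U$ weigh at most $W/2$. The cost is then at least $Wt/2$. Some fixed $\pi$ achieves at least this probability. □

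If $P$ is empty and $F$ is unweighted, then (3) can be applied along single-edge changes. In that case only privacy on unweighted graphs is used.

**Lemma B.2** (Pendant vertices). *Let $H$ have maximum degree at most $\Delta_H$. Suppose that $\mathcal E_H(f)\ge a\sum_vf(v)^2$ whenever $\sum_vf(v)=0$. Form $H'$ by attaching to every vertex new pendant vertices, using edges of total weight $p>0$ at each vertex. Then*

$$\lambda_2(H')\ge\min\{a/(\Delta_H+3p),\ 1/2\}.$$

*Proof.* Let $f$ be a function on $V(H')$ whose sum over $V(H)$ is zero. Put $A=\sum_{v\in V(H)}f(v)^2$, and let $C$ be the contribution of the pendant edges to $\mathcal E_{H'}(f)$. Then $\mathcal E_{H'}(f)\ge aA+C$.

A pendant vertex $v'$ attached to $v$ satisfies $f(v')^2\le2f(v)^2+2(f(v)-f(v'))^2$. With degrees taken in $H'$, it follows that

$$\sum_xd_xf(x)^2\le(\Delta_H+3p)A+2C.$$

The Rayleigh quotient thus has the claimed lower bound on a subspace of codimension one. The min-max principle completes the proof. □

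### B.2 Weighted Graphs

*Proof of Theorem 4.1.* **Construction.** Let $U$ contain $N=n/2\ge2k$ vertices. Let $P$ be a perfect matching between $U$ and $V\setminus U$, with edge weight $d$.

Put $\kappa=\min\{1,\sqrt\tau\}$, and let $s$ be the largest even integer not exceeding $\max\{2,\kappa N/k\}$. Define $x=ks/N$ and $b=\min\{1/\epsilon,\ d/x^2\}$. Then

$$\kappa/2\le x\le\max\{2k/N,\ \kappa\}\le1.\tag{8}$$

Choose $\lfloor k/2\rfloor$ disjoint *heavy* groups of size $s$ in $U$. They use at most $N/2$ vertices. Divide the rest of $U$ as evenly as possible into $\lceil k/2\rceil$ *light* groups. Every group $j$ then has size $1\le n_j\le3N/k$.

Set $b_j=b$ for heavy groups and $b_j=0$ for light groups, and put $a_j=2\lambda(b_j+3d)$. In the graph $F$, give every pair inside group $j$ the weight $a_j/n_j$. In each heavy group, also add a perfect matching with edge weight $b$.

The graphs $P+\pi F$, for permutations $\pi$ of $U$, are all isomorphic. They have $k$ components and minimum degree at least $d$.

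**Spectrum.** On functions of sum zero, the clique in group $j$ has energy $a_j\sum_vf(v)^2$. Lemma B.2 shows that the corresponding component has second eigenvalue at least

$$\min\Big\{\frac{a_j}{a_j+b_j+3d},\ \frac12\Big\}=\min\Big\{\frac{2\lambda}{1+2\lambda},\ \frac12\Big\}\ge\lambda.$$

Hence $\lambda_k=0$ and $\lambda_{k+1}\ge\lambda$.

**Optimal cost.** Put $\omega=xb/d=\min\{x/\tau,1/x\}$. Since $\lfloor k/2\rfloor\ge k/3$, the matchings in the heavy groups have total weight

$$W_0=\lfloor k/2\rfloor\,sb/2\ge\omega dN/6.$$

Build a tree by first joining the pairs of $P$, and then joining these pairs along the heavy matchings. Next complete each component, and finally join the components.

The edges of $P$ cost $2dN$, and the heavy matchings cost $4W_0$. The clique in group $j$ has weight at most $a_jn_j/2$ and LCA sizes at most $2n_j$. So the cliques cost at most

$$\sum_ja_jn_j^2\le\lambda kbs^2+6\lambda d\cdot\frac{3N}k\cdot N\le\frac{19\lambda dN^2}k,$$

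where we used $bs^2\le dN^2/k^2$. Therefore

$$\frac{\mathrm{OPT}}{W_0N}\le\frac{114\lambda}{k\omega}+\frac{12}{\omega N}+\frac4N.\tag{9}$$

There are two cases.

- If $\tau\le1$, then (8) gives $1/\omega\le\max\{2\sqrt\tau,2k/N\}\le2$. The right side of (9) is $O(\lambda\sqrt\tau/k+1/n)$.
- If $\tau\ge1$, then (8) gives $1/\omega\le2\tau$. The right side of (9) is $O(\tau(\lambda/k+1/n))$.

**Private cost.** The degrees in $F$ are at most $a_j+b_j\le2/\epsilon+6\lambda d=:B$. Apply Lemma B.1 with $W\ge W_0$ and $\Gamma=e^{9+24\lambda\tau}$. Its condition on $\delta$ holds when $c\le e^{-9}/8$. For some $\pi$, the cost is at least $W_0N/(16\Gamma)$ with probability at least $1/2$. Dividing by $\mathrm{OPT}$ and using (9) proves the theorem. □

### B.3 Unweighted Graphs

*Proof of Theorem 4.2.* We use the existence of cubic expanders (Friedman, 2008). There is $\gamma\in(0,1]$ such that, for every sufficiently large even $h$, some simple 3-regular graph $X_h$ on $h$ vertices has $\lambda_2\ge\gamma$. Put

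$$\lambda_0=\gamma/2,\qquad r=\lfloor\gamma/\lambda\rfloor\ge2,\qquad t=\lfloor\epsilon^{-1/2}\rfloor.$$

**Building blocks.** Form $Y_h$ by attaching $r-1$ pendant vertices to each vertex of $X_h$. Lemma B.2, with $a=3\gamma$, $\Delta_H=3$ and $p=r-1$, gives $\lambda_2(Y_h)\ge\gamma/r\ge\lambda$. For $h\ge r$, a tree that contains every star as a subtree shows

$$\mathrm{OPT}(Y_h)\le hr^2+\tfrac32h\cdot hr\le3h^2r.$$

Form $Y_h'$ from $Y_h$ by replacing each vertex with $t^2$ copies and each edge with a complete bipartite graph. Its normalized adjacency matrix is that of $Y_h$ tensored with a rank-one projection. All new Laplacian eigenvalues therefore equal one, and $\lambda_2(Y_h')\ge\lambda$.

Take an optimal tree for $Y_h$ and replace each leaf by a tree on its copies. Each edge becomes $t^4$ edges, and its LCA size grows by the factor $t^2$. Hence $\mathrm{OPT}(Y_h')\le3h^2rt^6$.

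**The instance.** Let $F$ be the disjoint union of $\lfloor k/2\rfloor$ copies of $Y_h'$ and $\lceil k/2\rceil$ copies of $Y_{ht^3}$. It has $k$ components, $\lambda_{k+1}\ge\lambda$, $d_{\min}\ge1$ and $\mathrm{OPT}\le3kh^2rt^6$.

Let $U$ consist of all pendant vertices and all copies of pendant vertices. Their degrees are at most $t^2\le1/\epsilon$. Counting vertices in the copies of $Y_{ht^3}$ and edges in the copies of $Y_h'$ gives

$$|U|\ge khrt^3/4,\qquad W\ge khrt^4/6.$$

Apply Lemma B.1 with $P$ empty, $B=1/\epsilon$ and $\Gamma=e^5$. On some relabeling of $F$, with probability at least $1/2$, the approximation factor is at least

$$\frac{W|U|}{16e^5\,\mathrm{OPT}}\ge\frac{krt}{1152e^5}=\Omega\Big(\frac k{\lambda\sqrt\epsilon}\Big).$$

The last step uses $r\ge\gamma/(2\lambda)$ and $t\ge1/(2\sqrt\epsilon)$. Letting $h$ grow gives infinitely many values of $n$. □

## C Proofs for the Large-Degree Regime

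### C.1 Counting Colorings

*Proof of Lemma 5.1.* Let each edge $e$ arrive at an independent exponential time of rate $w(e)$. Let $K$ be the number of components formed by the edges present at time $\theta$. A coloring $\chi$ is constant on these components with probability $e^{-\theta\,\mathrm{cut}(\chi)}$. Summing over $\chi$ gives

$$\sum_\chi e^{-\theta\,\mathrm{cut}(\chi)}=\mathbb E\,r^K.$$

Put $\alpha=\lambda d/4$. Suppose that there are currently $k+j$ components, with $j\ge1$. By Lemma 2.2, at least $j$ of them have boundary weight at least $\lambda d/2$. The total weight $\Lambda_j$ between components is therefore at least $j\alpha$.

Given the past, the time $H_j$ until the next merge is exponential with rate $\Lambda_j$. The variables $H_j'=H_j\Lambda_j/(j\alpha)$, for $j=n-k,\dots,1$, are thus independent exponentials of rate $j\alpha$. They also satisfy $H_j'\ge H_j$.

The $H_j'$ are distributed as the gaps between deaths among $n-k$ individuals with independent exponential lifetimes of rate $\alpha$. Consequently, $K-k$ is stochastically dominated by the number of survivors at time $\theta$. That number is $\mathrm{Bin}(n-k,p)$ with $p=e^{-\alpha\theta}$, so

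$$\mathbb E\,r^K\le r^k\big(1+(r-1)p\big)^{n-k}.$$

Finally, $\log(1+(r-1)p)\le\min\{\log r,rp\}$. □

### C.2 Multiway-Cut Hierarchy

*Proof of Theorem 5.2.* **Admissible colorings.** By induction, the parts of $\mathcal P_i$ have size at most $\max\{1,s_i\}$. In particular, the final parts are singletons. Let $T^*$ be an optimal tree and write $e^*=e_{T^*}$. We claim that every round has an admissible coloring with

$$c_i(\chi)\le e^*(s_{i+1}).\tag{10}$$

If $s_{i+1}<1$, each part has fewer than $q$ vertices and can be colored injectively. Then (10) holds because $e^*(s_{i+1})$ is the total edge weight.

Otherwise, intersect a part $C$ with the parts of $\mathcal P_{T^*}(s_{i+1})$. Keep merging two pieces as long as their union has size at most $s_{i+1}$. If at least two pieces remain, their average size exceeds $s_{i+1}/2$. Since $|C|\le qs_{i+1}$, fewer than $2q$ pieces remain. Give them distinct colors, and do this for every $C$. Each edge counted by $c_i(\chi)$ then joins different parts of $\mathcal P_{T^*}(s_{i+1})$, which proves (10).

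**Privacy.** Fix the earlier rounds. The admissible set is then independent of the graph. Between adjacent graphs, let $a^+$ and $a^-$ be the total increase and total decrease in weight, so that $a^++a^-\le1$. Every score changes by an amount in $[-a^-,a^+]$. After normalization, each probability changes by a factor of at most $e^{\epsilon_i}$. Since $\sum_i\epsilon_i\le\epsilon$, composition gives pure $\epsilon$-edge DP.

**One round.** Write $C_i=c_i(\chi_i)$. The weight between parts of $\mathcal P_i$ is $W_i=\sum_{j<i}C_j$. Hence $c_i(\chi)\ge\mathrm{cut}(\chi)-W_i$ for every $\chi$.

Let $M_i=\sum_\chi e^{-\epsilon_i\mathrm{cut}(\chi)/4}$, where the sum is over all colorings $V\to[2q]$. By (10), with both sums below taken over admissible colorings,

$$\mathbb E\big[e^{3\epsilon_iC_i/4}\mid\chi_0,\dots,\chi_{i-1}\big]=\frac{\sum_\chi e^{-\epsilon_ic_i(\chi)/4}}{\sum_\chi e^{-\epsilon_ic_i(\chi)}}\le M_i\exp\big(\epsilon_iW_i/4+\epsilon_i\,e^*(s_{i+1})\big).$$

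Conditional Jensen, followed by taking expectations, gives

$$\mathbb EC_i\le\frac13\mathbb EW_i+\frac43\Big(e^*(s_{i+1})+\frac{\log M_i}{\epsilon_i}\Big).\tag{11}$$

**Summing the rounds.** An edge first cut in round $i$ has LCA size at most $s_i$. The output therefore costs at most $S=\sum_is_iC_i$. Since $\sum_{i>j}s_i\le s_j$, we have $\sum_is_iW_i\le S$.

The function $e^*$ is nonincreasing, and $s_{i+1}-s_{i+2}\ge s_i/(2q)$. So (2) gives

$$\sum_is_i\,e^*(s_{i+1})\le2q\sum_i\int_{s_{i+2}}^{s_{i+1}}e^*(x)\,dx\le2q\,\mathrm{OPT}.$$

Multiply (11) by $s_i$, sum over $i$, and move $\frac13\mathbb ES$ to the left. The result is

$$\mathbb ES\le4q\,\mathrm{OPT}+2\sum_i\frac{s_i}{\epsilon_i}\log M_i.\tag{12}$$

For $i<L$ we have $\epsilon_i\ge\epsilon/(2L)$. Lemma 5.1 therefore yields

$$\log M_i\le k\log(2q)+\begin{cases}2qn\,e^{-y/(32L)},&i<L,\\ n\log(2q),&i\ge L.\end{cases}$$

Also $s_i/\epsilon_i\le(2n/\epsilon)(i+1)(i+2)q^{-i}$, and

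$$\sum_{i\ge0}(i+1)(i+2)q^{-i}\le16,\qquad\sum_{i\ge L}(i+1)(i+2)q^{-i}\le64L^2q^{-L}.$$

The last term of (12) is thus $O(n^2\Delta/\epsilon)$. Theorem 3.1 gives $n^2/\epsilon\le8k\,\mathrm{OPT}/y$, which completes the proof. □

### C.3 Choice of Parameters

*Proof of Corollary 5.3.* The assumption on $n$ implies $n\ge4k$, and it makes $n$ the larger term in the relevant minimum of Theorem 4.1. That theorem gives all the lower bounds. In part 3 we also use $1/y\ge e^{-y}$.

The upper bound in part 1 is Theorem 3.3. For the other parts we apply Theorem 5.2, choosing $q$ and $L$ from the public parameters. Note that $k/n\le1/k$.

**Part 2.** Take $q=2$ and $L=1$. Then $\Delta=O(1)$, so the factor is $O(1+k/y)$ for every $y$. This is $O(k/y)$ when $y\le1$.

**Part 3.** Take $q=\lceil e^{y/64}\rceil$ and $L=1$. Then $\log q=O(y)$ and $\Delta=O(y/k+ye^{-y/64})$. The factor is $O(e^{y/64}+ke^{-y/64})$. Since $y\le\log k$, the second term dominates.

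**Part 4.** If $y<64\log k$, the choice in part 2 gives the factor $O(k)$, and $k\le\exp(128\log^2k/y)$. Otherwise take

$$L=\min\big\{\lfloor y/(64\log k)\rfloor,\ \lceil\log k\rceil\big\},\qquad q=\lceil k^{1/L}\rceil\in[2,k].$$

Then $qe^{-y/(32L)}\le1/k$ and $q^{-L}\le1/k$. Moreover, $L\log q\le\log k+L\log2=O(\log k)$, so $L^2\log q=O(y)$. It follows that $\Delta=O(y/k)$, and the factor is $O(q)$. Finally,

$$q\le2k^{1/L}\le2\max\{e,\ \exp(128\log^2k/y)\}.\qquad\square$$
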